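\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\tr}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\title{On a Simpler Proof of the Synthesis Criterion for Timed Regular Expressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Timed regular expressions describe sequences of events together with integer bounds on elapsed time. For expressions without intersection and renaming, Wang, An, Zhan, Zhang and Zhang proved that a finite sample has a consistent expression exactly when no positive example is obscured by the negative ones, and deduced that synthesis is decidable. We derive both results from one closure lemma: every expression denotes a union of \emph{tight} expressions, which are binary trees with an integer point or an open unit interval at every node. The proof needs no parsing of words, no systems of inequalities and no counting of expressions up to equivalence. The criterion holds for arbitrary real delays, and algorithmic statements are for rational delays. The proof also lowers the bound on the number of candidates for an example of length $n\geq1$ from $2^{n(n+1)/2}$ to $4^{n-1}$. Finally, we use it to show that deciding whether a consistent expression exists is NP-complete.
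\end{abstract}

\begin{IEEEkeywords}
Timed regular expressions, Synthesis, Passive learning, Decidability, Normal form
\end{IEEEkeywords}

\section{Introduction}\label{sc:intro}

Timed regular expressions (TRE), due to Asarin, Caspi and Maler~\cite{ACM}, extend regular expressions with an operator that bounds the duration of a word. With intersection and renaming added, they match the timed automata of Alur and Dill~\cite{AD}. Throughout this paper, TRE means an expression without these two additions.

When a real-time system is known only through its traces, one may ask for an expression that accepts a finite set of positive examples and rejects a finite set of negative ones. Without time, such an expression exists whenever the two sets are disjoint. With time this fails, because the bounds are integers and because an expression can constrain only nested or disjoint parts of a word. Wang et al.~\cite{WAZZZ} found the exact condition. They call a positive example \emph{obscured} if every \emph{simple} expression accepting it also accepts a negative example. Their main theorem says that obscuration is the only obstacle to synthesis. They conclude that the problem is decidable, and go on to develop an SMT-based method for finding shortest solutions.

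Their analysis builds on the simple elementary languages that Waga~\cite{Waga} used for active learning of deterministic timed automata. Passive learning has also been studied for other timed formalisms, such as event-recording automata~\cite{MMR}. More recently, Ho, Krishna and Madnani~\cite{HKM} separated obscured examples by moving to metric interval temporal logic with past and Pnueli modalities. For TRE themselves, the only earlier proof of the criterion that we know is the one in~\cite{WAZZZ}.

That proof contains two separate arguments. The first extracts a system of inequalities from a parse of a word and tightens it to a simple expression. The second translates simple expressions back into systems of inequalities, to show that only finitely many inequivalent ones accept a given word. We replace both by a normal form.

\myparagraph{Contributions} The idea is to record the duration, as precisely as integer bounds allow, at \emph{every} node of an expression built from letters by concatenation. A further time restriction can then only keep such a \emph{tight} expression or discard it.
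\begin{itemize}
\item We show by distributivity that every TRE denotes a union of tight expressions (Lemma~\ref{lem:union}). The full criterion of~\cite[Theorem~1]{WAZZZ} follows at once (Theorem~\ref{thm:main}). No outside result is used.
\item The tight expressions accepting a word are just its bracketings. Decidability for rational delays therefore needs no further lemma. A word of length $n\geq1$ has at most $4^{n-1}$ candidates, against the bound $2^{n(n+1)/2}$ in~\cite{WAZZZ}.
\item For rational delays, we recover the computability of a shortest solution (Corollary~\ref{cor:min}). We also show that the existence of a solution is NP-complete, even for one event and one positive example (Theorem~\ref{thm:np}).
\end{itemize}

Several ingredients are borrowed. Simple expressions, obscuration, the plan of finding a simple expression below a given solution, and the final disjunction all come from~\cite{WAZZZ}. Cutting time into integer points and open unit intervals is the idea behind clock regions~\cite{AD}. Lemma~\ref{lem:union} is a timed counterpart of a standard fact of $*$-continuous Kleene algebra, namely that a regular expression is the supremum of its words~\cite{Kozen}, and it uses distributivity in the same way.

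\myparagraph{Outline} Section~\ref{sc:example} shows the method on an example. Sections~\ref{sc:prelim} and~\ref{sc:problem} fix the notation and the problems. Section~\ref{sc:decide} presents the lemma and the main theorem, Section~\ref{sc:synthesis} draws two consequences, and Section~\ref{sc:conclusion} concludes. The proofs are in the appendix, whose first two subsections form the entire proof of the main theorem.

\section{Illustrative Example}\label{sc:example}

We take three words from~\cite[Example~2]{WAZZZ}, where $(a,t)$ is the event $a$ after a delay $t$:
\begin{align*}
\omega_1&=(a,1.5)(a,2.6)(a,1.5),\\
\omega_2&=(a,1.2)(a,2.6)(a,1.5),\\
\omega_3&=(a,1.5)(a,2.6)(a,1.2).
\end{align*}
Suppose that $\omega_1$ is positive and the other two are negative. A word of three letters can be bracketed in two ways. In each bracketing of $\omega_1$, label every letter and every bracket with the unit interval containing its duration. With $A=\tr{\underline a}_{(1,2)}$ and $B=\tr{\underline a}_{(2,3)}$, this gives
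\begin{align*}
\alpha_L&=\tr{\tr{A\cdot B}_{(4,5)}\cdot A}_{(5,6)},\\
\alpha_R&=\tr{A\cdot\tr{B\cdot A}_{(4,5)}}_{(5,6)}.
\end{align*}
The expression $\alpha_L$ rejects $\omega_2$ but accepts $\omega_3$, and $\alpha_R$ does the opposite. By Lemma~\ref{lem:union} below, the language of any TRE accepting $\omega_1$ includes the language of $\alpha_L$ or that of $\alpha_R$. So these two tests show that the sample has no solution.

\section{Preliminaries}\label{sc:prelim}

Fix a finite nonempty set $\Sigma$ of events. A \emph{timed word} of length $n$ is a sequence $\omega=(\sigma_1,t_1)\cdots(\sigma_n,t_n)$ of events $\sigma_i\in\Sigma$ with delays $t_i\in\mathbb R_{\geq0}$. We write $|\omega|=n$, and call $\|\omega\|=t_1+\dots+t_n$ its \emph{duration}. The empty word $\varepsilon$ has duration $0$. An \emph{integer-bounded interval} has endpoints $l\leq u$ with $l\in\mathbb N$ and $u\in\mathbb N\cup\{\infty\}$, and may be open or closed at each finite end.

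\begin{definition}[Timed regular expressions~\cite{ACM,WAZZZ}]\label{def:tre}
TRE are generated by
\[
\varphi::=\varepsilon\mid\underline\sigma\mid\tr{\varphi}_I\mid\varphi\cdot\varphi\mid\varphi\vee\varphi\mid\varphi^*,
\]
with $\sigma\in\Sigma$ and $I$ an integer-bounded interval. Their languages are given by
\begin{gather*}
\sem{\varepsilon}=\{\varepsilon\},\qquad
\sem{\underline\sigma}=\{(\sigma,t):t\geq0\},\\
\sem{\tr{\varphi}_I}=\{\omega\in\sem{\varphi}:\|\omega\|\in I\},
\end{gather*}
while $\cdot$, $\vee$ and $^*$ denote concatenation, union and Kleene star of languages. We say that $\varphi$ \emph{accepts} the words of $\sem{\varphi}$ and \emph{rejects} all others.
\end{definition}

An empty disjunction stands for $\tr{\underline\sigma}_{(0,0)}$, which accepts nothing. As in~\cite{WAZZZ}, the \emph{length} of a TRE counts the nodes of its syntax tree, where time restrictions are labels on nodes and are not counted.

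A \emph{cell} is an interval $[d,d]$ or $(d,d+1)$ with $d\in\mathbb N$. The letter $J$ always ranges over cells. The cells partition $\mathbb R_{\geq0}$, and an integer-bounded interval either contains a given cell or is disjoint from it.

\section{Problem Formulation}\label{sc:problem}

\subsection{Problem statements}

A \emph{sample} is a pair $\Omega=(\Omega_+,\Omega_-)$ of finite sets of timed words, the positive and the negative examples. A TRE \emph{recognizes} $\Omega$, or is \emph{consistent} with it, if it accepts all of $\Omega_+$ and rejects all of $\Omega_-$. The following problems were posed in~\cite{WAZZZ}.

\begin{problem}[Synthesis]\label{prob:syn}
Find a TRE recognizing a given sample, or report that none exists.
\end{problem}

\begin{problem}[Minimal synthesis]\label{prob:min}
Find a shortest TRE recognizing a given sample, or report that none exists.
\end{problem}

An algorithm needs a finite input, so in algorithmic statements the delays are rationals written in binary. Our procedures use the delays only to find the cell of a sum of delays. They work for any other representation in which that cell is computable.

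\subsection{Simple expressions and obscuration}

\begin{definition}[Obscuration~\cite{WAZZZ}]\label{def:obscure}
A TRE is \emph{simple} if it uses neither $\vee$ nor $^*$ and all its intervals are cells. Given $\Omega_-$, a \emph{witness} for a timed word $\omega$ is a simple TRE that accepts $\omega$ and rejects all of $\Omega_-$. The word $\omega$ is \emph{obscured} by $\Omega_-$ if it has no witness.
\end{definition}

\section{Decidability of TRE Synthesis}\label{sc:decide}

\subsection{Tight expressions and the main theorem}

A simple expression may carry any number of time restrictions at a node, including none. We ask for exactly one.

\begin{definition}[Tight expressions]\label{def:tight}
A TRE is \emph{tight} if it is $\varepsilon$ or is generated by
\[
\alpha::=\tr{\underline\sigma}_J\mid\tr{\alpha\cdot\alpha}_J ,
\]
with $\sigma\in\Sigma$ and $J$ a cell. A \emph{tight language} is the language of a tight expression.
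\end{definition}

For instance, $\alpha_L$ and $\alpha_R$ in Section~\ref{sc:example} are tight. The concatenation of two tight languages splits into tight languages according to the cell of the total duration. A time restriction cannot split a tight language, since all its durations lie in one cell. These two observations give the only lemma we need.

\begin{lemma}\label{lem:union}
The language of every TRE is a union, possibly infinite or empty, of tight languages.
\end{lemma}

If a union contains $\omega$ and avoids $\Omega_-$, then so does one of its members. Moreover, a tight expression accepting $\omega$ is determined by the shape of its tree. This yields the main theorem.

\begin{theorem}\label{thm:main}
For every sample $\Omega$ with real delays, the following are equivalent:
\begin{enumerate}
\item[(a)] some TRE recognizes $\Omega$;
\item[(b)] no $\omega\in\Omega_+$ is obscured by $\Omega_-$;
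\item[(c)] every $\omega\in\Omega_+$ has a tight witness.
\end{enumerate}
In that case $\bigvee_{\omega\in\Omega_+}\varphi_\omega$ recognizes $\Omega$, for any choice of witnesses $\varphi_\omega$. For rational delays, Problem~\ref{prob:syn} is solved by an algorithm that makes at most $4^{n-1}|\Omega_-|$ membership tests for each positive example of length $n\geq1$.
\end{theorem}

The equivalence of (a) and (b), together with the disjunction, is Theorem~1 of~\cite{WAZZZ}. Condition (c) is a refinement, and the last sentence improves their bound of $2^{n(n+1)/2}|\Omega_-|$ tests.

\begin{remark}
Definition~\ref{def:tre} gives $\sem{\tr{\varepsilon}_I}=\emptyset$ when $0\notin I$, whereas a comment in~\cite{WAZZZ} takes this language to be $\{\varepsilon\}$ for all $I$. The proofs of Lemma~\ref{lem:union} and Theorem~\ref{thm:main} also apply if the empty word is allowed to pass every restriction.
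\end{remark}

\subsection{Differences from the earlier proof}

The decidability section of~\cite{WAZZZ} has five lemmas. The criterion and its decidability depend on three of them, Lemmas~2, 4 and~5, and we compare with those only.

\myparagraph{No parsing} Their Lemma~5 fixes a parse of a word in an arbitrary TRE and collects the inequalities met along it. It then appeals to a simple expression whose inequalities have the same shape, and compares the two systems. A line-by-line version must define parses and their systems, construct that expression, and transfer the parse to every other solution of the system. Our Lemma~\ref{lem:union} never follows a word through an expression. It rests on the two relations \eqref{eq:cat} and \eqref{eq:res} in the appendix.

\myparagraph{No counting up to equivalence} Restrictions can be stacked, so infinitely many simple expressions accept a given word. Their Lemmas~2 and~4 handle this by a separate induction, which represents each such expression by a subset of the constraints defining a simple elementary language. The tight expressions accepting a word are finitely many as syntactic objects, one for each binary tree. Neither that induction nor elementary languages are needed.

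\section{Minimal Synthesis and Complexity}\label{sc:synthesis}

The results of this section are consequences of Theorem~\ref{thm:main} and play no part in its proof.

\subsection{Solutions of minimal length}

A tight witness for a word of length $n\geq1$ has $2n-1$ nodes. This bounds the search for a shortest solution in advance.

\begin{corollary}\label{cor:min}
If some TRE recognizes $\Omega$ and $\Omega_+\neq\emptyset$, then one of length less than $2\sum_{\omega\in\Omega_+}\max(1,|\omega|)$ does. For rational delays, Problem~\ref{prob:min} is solvable by an algorithm.
\end{corollary}

The algorithm is an exhaustive search. It reproves computability and is not meant to compete with the SMT-based method of~\cite{WAZZZ} in practice.

\subsection{Complexity of the existence problem}

In Section~\ref{sc:example}, the middle letter can be grouped with its left neighbor or its right neighbor, but not with both. This choice can encode a Boolean variable. Repeating it shows that no polynomial-time test can replace the search over trees unless $\mathrm P=\mathrm{NP}$.

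\begin{theorem}\label{thm:np}
For samples with rational delays written in binary, deciding whether some TRE recognizes the sample is NP-complete. It remains so when $|\Sigma|=|\Omega_+|=1$.
\end{theorem}

\section{Concluding Remarks}\label{sc:conclusion}

Placing a cell at every node reduces the criterion of Wang et al.\ to distributivity. For rational delays, it also reduces synthesis to listing the bracketings of each positive example. Like the original theorem, our results concern expressions without intersection and renaming. Lemma~\ref{lem:union} fails once intersection is allowed, since the intersection of $\alpha_L$ and $\alpha_R$ recognizes the sample of Section~\ref{sc:example}. We have not examined whether tight witnesses can speed up the search for shortest solutions in practice.

\appendices
\section{Proofs of the Lemma and Theorems}

\subsection{Proof of Lemma~\ref{lem:union}}
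\begin{proof}
Let $\mathcal U$ be the class of all unions of tight languages. It is closed under arbitrary unions, and it contains $\sem{\varepsilon}$ and $\sem{\underline\sigma}=\bigcup_J\sem{\tr{\underline\sigma}_J}$.

Concatenation and time restriction distribute over unions. To see that they preserve $\mathcal U$, it thus suffices to apply them to tight expressions $\alpha,\beta$. In a concatenation, a factor $\varepsilon$ can be dropped, and otherwise
\begin{equation}\label{eq:cat}
\sem{\alpha\cdot\beta}=\bigcup\nolimits_J\sem{\tr{\alpha\cdot\beta}_J}\in\mathcal U .
\end{equation}
All durations in $\sem{\alpha}$ lie in one cell, namely the outermost cell of $\alpha$, or $[0,0]$ if $\alpha=\varepsilon$. An integer-bounded interval $I$ contains this cell or misses it, so
\begin{equation}\label{eq:res}
\sem{\tr{\alpha}_I}\in\{\sem{\alpha},\emptyset\}\subseteq\mathcal U .
\end{equation}
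Finally, the star $L^*=\{\varepsilon\}\cup L\cup LL\cup\cdots$ is built from concatenations and a union, so it preserves $\mathcal U$ too. Hence $\mathcal U$ contains the language of every TRE.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
(a)$\Rightarrow$(c). Let $\varphi$ recognize $\Omega$, and let $\omega\in\Omega_+$. Lemma~\ref{lem:union} gives a tight $\alpha$ with $\omega\in\sem{\alpha}\subseteq\sem{\varphi}$. It is simple and rejects all of $\Omega_-$, so it is a witness.

(c)$\Rightarrow$(b). This holds by Definition~\ref{def:obscure}.

(b)$\Rightarrow$(a). A disjunction of witnesses, one for each positive example, accepts all of $\Omega_+$ and none of $\Omega_-$.

It remains to test (c). A tight expression other than $\varepsilon$ is an ordered full binary tree with an event at each leaf and a cell at each node. Every leaf reads exactly one letter. So the expression accepts a word if and only if
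\begin{itemize}
\item[($\dagger$)] the leaves spell the events of the word, and the cell at each node contains the sum of the delays at the leaves of its subtree.
\end{itemize}
For a word $\omega$ of length $n\geq1$, each tree with $n$ leaves therefore has exactly one labeling that accepts $\omega$, and it can be read off from $\omega$. There are $\frac1n\binom{2n-2}{n-1}\leq4^{n-1}$ such trees. For $\omega=\varepsilon$ the only candidate is $\varepsilon$. Test each candidate against each negative example, using ($\dagger$). If every positive example has a witness among its candidates, return the disjunction. Otherwise report that there is no solution.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:min}}
\begin{proof}
A tight witness for $\omega$ has length $2\max(1,|\omega|)-1$, and the disjunction adds $|\Omega_+|-1$ nodes. This gives the bound.

For Problem~\ref{prob:min}, first run the algorithm of Theorem~\ref{thm:main}, and stop if there is no solution. Otherwise let $\ell$ be the length of the solution found, and let $M\in\mathbb N$ bound the durations of all examples.

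In any TRE we may assume that each node carries exactly one interval. Indeed, stacked restrictions can be intersected, a missing one is $[0,\infty)$, and the empty interval is $(0,0)$. Now replace every interval $I$ by $I\cap[0,M]$. A factor of a word lasts no longer than the word, so by induction on the expression this does not change which words of duration at most $M$ are accepted. The length is unchanged as well.

A shortest solution is thus among the finitely many TRE of length at most $\ell$ with one interval per node and all endpoints at most $M$. Each can be tested on the sample by recursion on the expression, trying all splittings of a word into two factors for a concatenation, and into nonempty factors for a star.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:np}}
\begin{proof}
By Theorem~\ref{thm:main}(c), one tree for each nonempty positive example is a certificate, and ($\dagger$) checks it in polynomial time. So the problem is in NP.

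For hardness we reduce from satisfiability of formulas in conjunctive normal form, which is NP-complete by Cook's theorem (see~\cite{Karp}). Let $F$ have variables $x_0,\dots,x_{k-1}$, with $k\geq1$, and put $n=4k-1$.

\emph{The sample.} Distribute the positions $0,\dots,n$ among the literals: $x_i$ owns $4i$ and $4i+2$, and $\neg x_i$ owns $4i+1$ and $4i+3$. Put $c(p)=2i$ if $x_i$ owns $p$, and $c(p)=2i+1$ if $\neg x_i$ does. Define
\[
T_p=p+\frac{c(p)}{2k}.
\]
For a clause $K$, let $T^K_p=T_p+\frac1{4k}$ if $p$ is the larger position of a literal of $K$, and $T^K_p=T_p$ otherwise. Both $T_p$ and $T^K_p$ lie in $[p,p+1)$, so both sequences increase.

Over $\Sigma=\{a\}$, let $\omega$ and $\omega_K$ be the words of length $n$ whose $p$-th delays are $T_p-T_{p-1}$ and $T^K_p-T^K_{p-1}$, respectively. Take $\Omega_+=\{\omega\}$, and let $\Omega_-$ consist of the words $\omega_K$ for the clauses $K$ of $F$. This sample is computable in polynomial time.

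\emph{Where the words differ.} For $p<q$, the letters $p+1,\dots,q$ have total duration $T_q-T_p$ in $\omega$ and $T^K_q-T^K_p$ in $\omega_K$. There are two cases.
\begin{itemize}
\item If $p$ and $q$ have different owners, the first duration is a multiple of $\frac1{2k}$ and is not an integer. The second differs from it by at most $\frac1{4k}$, so it lies in the same cell.
\item If $p$ and $q$ have the same owner, the first duration is $2$. The second is $2+\frac1{4k}$ if the owner belongs to $K$, and $2$ otherwise.
\end{itemize}
Say that a tree with leaves $1,\dots,n$ \emph{selects} $x_i$ if some subtree has leaf set $\{4i+1,4i+2\}$, and selects $\neg x_i$ if some subtree has leaf set $\{4i+2,4i+3\}$. By ($\dagger$) and the two cases, the tight expression that has this tree and accepts $\omega$ rejects $\omega_K$ exactly when the tree selects a literal of $K$.

\emph{Correctness.} Leaf sets of subtrees are nested or disjoint, so no tree selects both $x_i$ and $\neg x_i$. Hence the literals selected by a tight witness for $\omega$ extend to an assignment satisfying $F$.

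Conversely, the true literals of a satisfying assignment correspond to disjoint pairs of adjacent leaves. Join each pair, and complete the tree arbitrarily. This tree selects a literal of every clause, so it gives a tight witness for $\omega$.

By Theorem~\ref{thm:main}, some TRE recognizes the sample if and only if $F$ is satisfiable.
\end{proof}

\end{document}
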